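\documentclass[aps,prb,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title{Disorder chaos in the non-ergodic phase of the L\'evy-Rosenzweig-Porter ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the hopping matrix of the L\'evy-Rosenzweig-Porter ensemble must be redrawn, at fixed on-site energies, to change its non-ergodic extended states. We give a rigorous answer for symmetrically distributed hopping with tail index $1<\mu<2$ and a H\"older continuous on-site density, in the whole range $1<\gamma<\mu$ where the Thouless energy is $E_{\rm Th}=N^{-(\gamma-1)/(\mu-1)}$. If each entry is redrawn with probability $\delta$, there are two thresholds. A typical eigenvector survives for $\delta\ll\delta_1=N^{-1}E_{\rm Th}^{-\mu/2}$, and has vanishing overlap with every new eigenvector for $\delta\gg\delta_1$. The support sets, as measured by the local density of states, are lost at $\delta_2=E_{\rm Th}^{1-\mu/2}$, and we find the exact scaling function. Between the thresholds the averaged line shape is a Lorentzian of explicit width, linear in $\delta$. Both thresholds vanish as powers of $N$. Thus, unlike in the Gaussian model, the on-site energies do not determine where an eigenstate lives.
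\end{abstract}

\maketitle

\section{Introduction}

Non-ergodic extended (NEE) states occupy a diverging number of sites, but a vanishing fraction of the Hilbert space. Their standard solvable example is the Rosenzweig-Porter (RP) model~\cite{kravtsov}. There the support set of a state of energy $E$ can be read off the diagonal of the Hamiltonian: it consists of the sites whose energies lie within a Thouless energy of $E$. For light-tailed hopping this is now a theorem~\cite{warzel,benigni,ceh}. In particular, driving the hopping moves individual levels but leaves the mini-bands in place~\cite{sak}.

The L\'evy-RP (L-RP) ensemble, in which the hopping has infinite variance, was introduced by Monthus~\cite{monthus}. Biroli and Tarzia~\cite{BT} obtained its fractal dimension $D_1$ from an extreme value argument and from the cavity method. Later work has described its local density of states (LDoS) and its spectral correlations~\cite{kutlin,LT,safonova}, for a single realization of the disorder. Appendix B of Ref.~\cite{BT} instead compares two realizations. It tests the stability of the NEE phase by redrawing the hopping matrix and estimating the matrix element between two eigenstates, and its conclusion rests on a postulated counting exponent. This suggests a more basic question. \emph{What happens to an eigenstate, and to its support set, when a fraction $\delta$ of the hopping amplitudes is redrawn?}

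In this paper we answer the question throughout the NEE phase with $1<\mu<2$, for symmetric hopping laws and H\"older on-site densities. We locate, with no logarithmic loss, the value of $\delta$ at which typical eigenvectors are destroyed. It is smaller by a power of $N$ than the value suggested by the first-order matrix element. We compute the averaged line shape beyond this threshold. We also show that the support sets, probed through the LDoS, are renewed at a second vanishing value of $\delta$, which has no counterpart in the Gaussian model.

The sensitivity of eigenvectors to noise was studied for the top eigenvector of Gaussian, Wigner and sparse matrices in Refs.~\cite{chatterjee,BLZ,BL}, and for other eigenvectors in Ref.~\cite{ZK}. Overlaps between the eigenbases of two related matrices are treated in Refs.~\cite{AB,cehk}. These works assume at least a finite variance, and we know of no corresponding result for L\'evy hopping. The closest calculation to ours is the non-rigorous one of Lunkin and Tikhonov~\cite{LT}. They estimated the real part of the self-energy, and closed the cavity equation for the difference of two self-energies of one matrix at two energies. We extend that closure to two matrices and prove it down to any scale much larger than the level spacing. The use of moments of order $\mu/2$ of the resolvent goes back to Refs.~\cite{CB,BAG,BG}.

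The plan is as follows. Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:results} gives a physical argument and states the theorems. In Sec.~\ref{sec:cavity} we solve the cavity equations for two replicas and obtain the overlap of the support sets. In Sec.~\ref{sec:edge} we study the change of one matrix element and prove stability below the first threshold. The line shape is computed in Sec.~\ref{sec:line}, and the loss of the eigenvectors is proved in Sec.~\ref{sec:loss}. We conclude in Sec.~\ref{sec:concl}. The appendices prove three technical lemmas.

\section{The model}\label{sec:model}

Fix $1<\mu<2$ and $1<\gamma<\mu$, and put $\alpha=\mu/2$. We consider the real symmetric $N\times N$ matrix
\[
H=\operatorname{diag}(\epsilon_1,\dots,\epsilon_N)+L,\qquad L_{jj}=0,\qquad L_{jk}=\ell\,\xi_{jk}\quad(j<k),\qquad \ell=N^{-\gamma/\mu}.
\]
All variables are independent. The $\xi_{jk}$ are copies of a symmetric variable $\xi$ with $r^\mu\,\Prob(|\xi|>r)\to1$ as $r\to\infty$. This includes the power law used in Ref.~\cite{BT}. The $\epsilon_j$ have a uniformly H\"older continuous density $p$, for instance a Gaussian. The Thouless energy of Refs.~\cite{monthus,BT} and the associated number of levels are
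\[
\Theta\equiv E_{\rm Th}=N^{-\frac{\gamma-1}{\mu-1}},\qquad M=N\Theta=N^{\frac{\mu-\gamma}{\mu-1}} .
\]
For us these are definitions. They give $N\ell^\mu=\Theta^{\mu-1}$ and $\ell=\Theta M^{-1/\mu}$.

The second replica $H'$ has the same diagonal as $H$. Each entry $L_{jk}=L_{kj}$ is replaced by an independent copy with probability $\delta=\delta(N)$, independently of the others. Primes always refer to $H'$. We write $E_n,\psi_n$ for the eigenvalues and real unit eigenvectors of $H$, and
\[
G=(H-z)^{-1},\qquad z=E+i\eta,\qquad \rho_j=\im G_{jj}.
\]
The two eigenbases are compared through
\[
O_{nm}=\langle\psi_n,\psi'_m\rangle^2,\qquad \mathcal F=\frac1N\,\E\sum_{n,m}O_{nm}^2 .
\]
Since $\sum_mO_{nm}=1$, we have $\max_mO_{nm}^2\le\sum_mO_{nm}^2\le\max_mO_{nm}$. So $\mathcal F\to1$ means that almost every eigenvector of $H$ is close to one of $H'$, and $\mathcal F\to0$ means that almost every one is nearly orthogonal to all of them. A mere shift or relabelling of the levels does not affect $\mathcal F$.

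\section{Two thresholds in the NEE phase}\label{sec:results}

We begin with a heuristic argument, which the proofs do not use. Following Ref.~\cite{BT}, the matrix element of $H'-H$ between two states supported on $M$ sites is of order $\delta^{1/\mu}\ell M^{2/\mu-1}=(\delta M)^{1/\mu}/N$. It reaches the level spacing at $\delta=1/M$.

A second-order process acts earlier. The largest redrawn element in a given row is of order $t=\ell(\delta N)^{1/\mu}$. It typically leads to a site far from resonance, and shifts the effective energy of the first site by about $t^2$. If $t^2\gtrsim\Theta$, that site leaves the support set. This happens to a finite fraction of the support set at $\delta\sim\delta_2$, and to one of its $M$ sites at $\delta\sim\delta_1$, where
\begin{equation}
\delta_2=\Theta^{1-\alpha},\qquad \delta_1=\frac{\delta_2}{M}=\frac1{N\Theta^{\alpha}} .
\end{equation}
Removing one site of the support set should be enough to mix neighboring eigenvectors. The following theorems confirm both scales.

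\begin{theorem}[Eigenvectors]\label{th:vec}
If $\delta/\delta_1\to0$, then $\mathcal F\to1$. If $\delta/\delta_1\to\infty$, then $\mathcal F\to0$.
\end{theorem}

For the other two results we need the following functions of $E$, in which $\Gamma$ and $B$ are Euler's functions and $c_\alpha=\Gamma(2-1/\alpha)/\Gamma(\alpha)$:
\begin{gather*}
A=2^{\mu-1}B\big(\alpha-\tfrac12,\tfrac12\big)\Gamma(1-\alpha)\,p(E),\qquad
\omega=(c_\alpha A)^{\frac1{\mu-1}},\qquad
J=\int\frac{p(\epsilon)\,d\epsilon}{|\epsilon-E|^{\alpha}},\\
b=2\Gamma(1-\alpha)\cos\frac{\pi\alpha}2\,J,\qquad
\Omega=\frac{\pi\alpha\,c_\alpha}{\sin(\pi\alpha/2)}\,J\,\omega^{1-\alpha}.
\end{gather*}
The product $\omega\Theta$ is the typical level width of Ref.~\cite{LT}. The integral $J$ runs over the whole band, as expected for virtual transitions to non-resonant sites.

\begin{theorem}[Line shape]\label{th:line}
Let $\delta/\delta_1\to\infty$ and $\delta/\delta_2\to0$. Draw $(H,H')$, and then draw $(n,m)$ with probability $O_{nm}/N$. Then
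\[
\Big(E_n,\ \frac{E'_m-E_n}{\delta\,\Theta^{\alpha}}\Big)\longrightarrow\big(E,\ \Omega(E)\,\mathcal C\big)\quad\text{in law},
\]
where $E$ has density $p$ and $\mathcal C$ is an independent standard Cauchy variable.
\end{theorem}

\begin{theorem}[Support sets]\label{th:supp}
Let $p(E)>0$, $\eta=\theta\Theta$ and $\delta/\delta_2\to x\in[0,\infty]$. The limit
\[
Q(x)=\lim_{\theta\downarrow0}\lim_{N\to\infty}\frac{\E\sum_j\rho_j\rho'_j}{\E\sum_j\rho_j^2}
\]
exists. One has $Q(\infty)=0$, and for finite $x$ the overlap $Q$ is the unique solution in $(0,1]$ of
\begin{equation}\label{eq:Q}
Q^{-\mu/2}-Q^{\mu/2-1}=b\,\omega^{-\mu/2}\,x .
\end{equation}
\end{theorem}

For $\delta=1$ one has $\E\rho_j\rho_j'=\E(\E[\rho_j\mid\epsilon_1,\dots,\epsilon_N])^2$. Hence the best prediction of the LDoS from the on-site energies captures a vanishing fraction of its second moment. Note also that $\delta_1\ll1/M$ always, and that $\delta_2\ll1/M$ when $\gamma>(2+\mu)/(4-\mu)$. In that part of the NEE phase the support set is entirely renewed while the first-order matrix element is still far below the level spacing.

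\section{Cavity equations for two replicas}\label{sec:cavity}

\subsection{Notation and a priori bounds}

Fix $\beta\in(1/2,\alpha)$, so that $1-\alpha<1-\beta<\beta$. Constants $C$ do not depend on $N$, and $o_P$ denotes convergence in probability. The symbol $\|\cdot\|$ is the Euclidean or Hilbert-Schmidt norm, a bar is complex conjugation, and powers take their principal values. The Ward identity reads $\eta\|Ge_j\|^2=\rho_j$.

Let $h$ be the first row of $L$. A superscript $(1)$ means that site $1$ is removed, and the resulting resolvent is padded with zeros. With $\chi=e_1-G^{(1)}h$, the Schur formula is
\begin{equation}\label{eq:schur}
G=G^{(1)}+\frac{\chi\chi^T}{\epsilon_1-w},\qquad w=z+h^TG^{(1)}h,\qquad S:=\im w=\eta\|\chi\|^2 .
\end{equation}
The rank-one term has trace norm at most $1/\eta$. Therefore
\begin{equation}\label{eq:rank}
\sum_j|G_{jj}-G^{(1)}_{jj}|\le1/\eta .
\end{equation}
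For the pair of replicas put
\[
X=\eta\,G\bar G',\qquad v_j=-i(G_{jj}-\bar G'_{jj}),\qquad u=-i(w-\bar w'),\qquad Z=\eta\chi^T\bar\chi'=\eta+h^TX^{(1)}h' .
\]
Then $v_1=uG_{11}\bar G'_{11}$ and $X_{11}=ZG_{11}\bar G'_{11}$. Cauchy-Schwarz gives $2|Z|\le S+S'=\re u$ and $2|X_{jj}|\le\re v_j$. We write $\tilde u=u/\Theta$ and $\tilde Z=Z/\Theta$.

Let $\E_1$ be the average over $\epsilon_1$ alone. Since $p$ is H\"older, $\mathfrak s(w)=\int p(\epsilon)(\epsilon-w)^{-1}d\epsilon$ is bounded and continuous on the closed upper half-plane, and $\im\mathfrak s(E)=\pi p(E)$. We have
\begin{equation}\label{eq:E1}
\E_1\rho_1=\im\mathfrak s(w),\qquad \E_1X_{11}=\Pi(w)\,Z/u,\qquad \Pi(w)=-i\big[\mathfrak s(w)-\overline{\mathfrak s(w')}\big].
\end{equation}
As $p$ is bounded, $\E_1|G_{11}|^s$ is at most $C$ for $0<s<1$, at most $C\log(2+1/\eta)$ for $s=1$, and at most $C\eta^{1-s}$ for $s>1$. One of $|\epsilon_1-w|$ and $|\epsilon_1-w'|$ is at least $|u|/2$, whence
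\begin{equation}\label{eq:v}
\int|v_1|^s\,d\epsilon_1\le C|u|^{1-s},\qquad \int\rho_1^s\,d\epsilon_1\le CS^{1-s}\qquad(1/2<s<1).
\end{equation}

For $a\ge0$ and $c>0$ let $\varphi(a,c)=a^2/(a+c)$. This function is subadditive, $1$-Lipschitz in each variable, and within a factor $2$ of $\min(a,a^2/c)$. For a hopping amplitude $t$, the bound $\Prob(|t|>r)\le C\ell^\mu r^{-\mu}$ gives
\begin{equation}\label{eq:tail}
\E\min(at^2,c)\le C\ell^\mu a^\alpha c^{1-\alpha},\qquad \E\,\varphi(a|t|,c)\le C\ell^\mu a^\mu c^{1-\mu}.
\end{equation}
If $a_j\ge0$ are independent of $h$, the first inequality yields $\Prob(\sum a_jh_j^2\ge c)\le C\ell^\mu c^{-\alpha}\sum\E a_j^\alpha$, and so
\begin{equation}\label{eq:sum}
\E\Big(\sum_ja_jh_j^2\Big)^\beta\le C\Big(\ell^\mu\sum_j\E a_j^\alpha\Big)^{\beta/\alpha}.
\end{equation}
Finally, the tail assumption implies
\begin{equation}\label{eq:vague}
\E f(c\xi^2)=c^\alpha\Big[\alpha\int_0^\infty f(r)\,r^{-1-\alpha}dr+o(1)\Big]\qquad(c\downarrow0),
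\end{equation}
uniformly over locally equicontinuous families with $|f(r)|\le C\min(r,1)$.

The next two lemmas, proved in Apps.~\ref{app:upper} and~\ref{app:lower}, show that $\Theta$ is the true scale of the level widths.

\begin{lemma}\label{lem:upper}
The following hold uniformly for matrices of any size $n\le N$ with the above entry laws.

(a) For all $\eta>0$, $\E S^\beta\le C(\eta+\Theta)^\beta$, and $\E\rho_1^s\le C(\eta+\Theta)^{1-s}$ for $s=\alpha,\beta$.

(b) Let $1/N\le\eta\le\Theta$. In each of $h^TG^{(1)}h$ and $h^TX^{(1)}h'$, the sum of the off-diagonal terms has absolute moment of order $\beta$ at most $C\Theta^\beta(N\eta)^{-c}$, for some $c>0$. Moreover $w\to E$ in probability.

(c) If in addition $\delta=O(\delta_2)$, then $\E|\tilde u|^\beta\le C$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If $p(E)>0$, $\eta\le\Theta$ and $N\eta\to\infty$, then $\Theta/S$ is tight.
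\end{lemma}

For $1/N\le\eta\le\Theta$, Lemma~\ref{lem:upper}(b) has two consequences. First, the probability densities $E\mapsto\E\rho_1/\pi$ converge to $p$ pointwise, and hence in $L^1$. So \emph{pointwise limits of quantities bounded by $C\E\rho_1$ may be integrated over $E$}, and from now on we only consider energies with $p(E)>0$. Second, $(-iG_{11})^\alpha-(-i/(\epsilon_1-E))^\alpha\to0$ in $L^1$, also for the minors. The law of large numbers then gives a constant $\mathcal J$ such that
\begin{equation}\label{eq:J}
\frac1N\sum_{j\ge2}\big(-iG^{(1)}_{jj}\big)^\alpha\to\mathcal J\quad\text{in }L^1,\qquad \re\mathcal J=J\cos\frac{\pi\alpha}2 .
\end{equation}

\subsection{The self-consistent equation}

\begin{proposition}\label{prop}
Let $\eta\le\Theta$, $N\eta\to\infty$, $\eta/\Theta\to\theta$ and $\delta/\delta_2\to x<\infty$. The map
\[
\Phi(y)=bx+\frac{(1-\alpha)A}{\Gamma(\alpha)}\int_0^\infty\big(1-e^{-2\theta\tau-y\tau^\alpha}\big)\tau^{\alpha-2}d\tau
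\]
has a unique fixed point $y>0$, and $\E e^{-\tau\tilde u}\to e^{-2\theta\tau-y\tau^\alpha}$ for every $\tau>0$. If $\theta=x=0$, then $y=\omega^\alpha$ and
\begin{equation}\label{eq:fact}
\E[\tilde Z\tilde u^{-\alpha}]=c_\alpha\,\omega^{1-\alpha}\,\E[Z/u]+o(1).
\end{equation}
\end{proposition}

For $\theta=0$ the integral is elementary, and $\Phi(y)=bx+\omega^{\mu-1}y^{1/\alpha-1}$.

\begin{proof}
Put $f_j=bx+\Gamma(1-\alpha)\Theta^{\alpha-1}v_j^\alpha$ and $Y=N^{-1}\sum_jf_j$. Let $Y^{(1)}$ be the same sum for the two minors, and let $\E^{(1)}$ be the expectation given the minors. By \eqref{eq:v} and Lemma~\ref{lem:upper}(c), $\E|f_j|\le C$.

\emph{Step 1: the law of $u$ given the minors.} By Lemma~\ref{lem:upper}(b),
\[
u=2\eta-i\sum_j\big(h_j^2G^{(1)}_{jj}-h_j'^2\bar G'^{(1)}_{jj}\big)+o_P(\Theta).
\]
Given the minors, the terms are independent and have nonnegative real part. By \eqref{eq:vague}, $1-\E e^{-c\xi^2}\sim\Gamma(1-\alpha)c^\alpha$ as $c\to0$ in the closed right half-plane. This applies uniformly in $j$, because $\ell^2/(\eta\Theta)=M^{1-2/\mu}/(N\eta)\to0$. The Laplace transform of the $j$th term at $\tau/\Theta$ is thus $1-a_j$, where $\max|a_j|\to0$ and
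\[
a_j=\frac{\Gamma(1-\alpha)\tau^\alpha\Theta^{\alpha-1}}N\Big[\big(v^{(1)}_j\big)^\alpha+\delta\big(-iG^{(1)}_{jj}\big)^\alpha+\delta\big(i\bar G'^{(1)}_{jj}\big)^\alpha\Big]
\]
up to a uniform factor $1+o(1)$ in each of the three terms. Since $\E\sum|a_j|\le C$ and $\delta\Theta^{\alpha-1}\to x$, Eq.~\eqref{eq:J} gives
\begin{equation}\label{eq:lap}
\E^{(1)}e^{-\tau\tilde u}=\exp\big(-2\theta\tau-Y^{(1)}\tau^\alpha\big)+o_P(1).
\end{equation}

\emph{Step 2: the average of $f_1$.} We have the exact identity
\[
\int v_1^\alpha\,d\epsilon_1=2^{\mu-1}B\big(\alpha-\tfrac12,\tfrac12\big)\,u^{1-\alpha}.
\]
Indeed, both sides are holomorphic in $(w,\bar w')$ and agree when $w'=w$. The region $|\epsilon_1-\re w|>K|u|$ contributes $O(K^{1-\mu}|u|^{1-\alpha})$ in absolute value, and on the remaining region $p(\epsilon_1)=p(E)+o_P(1)$. By Lemma~\ref{lem:upper}(c) it follows that $\E_1f_1-bx-A\tilde u^{1-\alpha}\to0$ in $L^1$. Now insert \eqref{eq:lap} into
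\[
\tilde u^{1-\alpha}=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty(1-e^{-\tau\tilde u})\,\tau^{\alpha-2}d\tau .
\]
The $L^1$ norm of the error in \eqref{eq:lap} is at most $C\min(1,\tau^\beta)$, and $\alpha+\beta>1$. Dominated convergence gives $\E^{(1)}f_1-\Phi(Y^{(1)})\to0$ in $L^1$.

\emph{Step 3: closing the equation.} Define $Y_K$ like $Y$, with $v_j^\alpha$ multiplied by $\min(1,K\Theta|v_j|)$. By \eqref{eq:v} with $s=\beta$,
\[
\E|Y-Y_K|\le CK^{\beta-\alpha}\Theta^{\beta-1}\E|v_1|^\beta\le CK^{\beta-\alpha},
\]
and likewise for the minors. Up to a constant, $Y_K$ is $M^{-1}$ times a sum of Lipschitz functions of the $\Theta v_j$. By \eqref{eq:rank}, $|Y_K-Y_K^{(1)}|\le C_K/(N\eta)$ deterministically. In particular $Y-Y^{(1)}\to0$ in $L^1$. For a Lipschitz function $\Psi$ of compact support, exchangeability gives
\[
\E[Y\Psi(Y_K)]=\E[f_1\Psi(Y_K)]=\E[f_1\Psi(Y^{(1)}_K)]+o(1)=\E[\Phi(Y^{(1)})\Psi(Y_K^{(1)})]+o(1).
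\]
The variables $Y$ are tight, and $|\Phi(y)|\le C(1+|y|^{1/\alpha-1})$ grows sublinearly. Letting $N\to\infty$ and then $K\to\infty$, we find that any subsequential limit in law $Y_\infty$ satisfies $\E[(Y_\infty-\Phi(Y_\infty))\Psi(Y_\infty)]=0$ for all $\Psi$. Hence $Y_\infty=\Phi(Y_\infty)$ almost surely.

\emph{Step 4: the fixed point.} The map $\Phi$ sends the closed right half-plane into the open one, except that $\Phi(0)=0$ when $\theta=x=0$. It is holomorphic and is not the identity, so by the Schwarz lemma it has at most one fixed point in the open half-plane. On the positive axis it is sublinear and at least $\omega^{\mu-1}y^{1/\alpha-1}$, so it has a fixed point $y\ge\omega^\alpha$. To exclude $0$, note that \eqref{eq:lap} gives $\Prob(Y_\infty=0)\le\limsup\E e^{-\tau S/\Theta}$ when $\theta=0$. This vanishes as $\tau\to\infty$ by Lemma~\ref{lem:lower}. Thus $Y^{(1)}\to y$ in probability, which proves the first claim.

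\emph{Step 5: proof of \eqref{eq:fact}.} Let $\theta=x=0$. By \eqref{eq:sum}, the redrawn entries contribute $o_P(\Theta)$ to the diagonal terms of $u$ and $Z$. Repeat Step 1 for $u+\zeta Z$ with $|\zeta|\le1$; all real parts remain nonnegative. We obtain
\[
\E e^{-\tau(\tilde u+\zeta\tilde Z)}=\E e^{-\tau^\alpha Y^{(1)}(\zeta)}+o(1),
\]
where $Y^{(1)}(\zeta)$ has $v_j+\zeta X_{jj}$ in place of $v_j$. Both expectations are holomorphic in $\zeta$ and bounded by $1$, so by Cauchy's formula we may differentiate at $\zeta=0$. All $v_j^\alpha$ lie in the sector $|\arg|\le\pi\alpha/2$, and $|X_{jj}|\le|v_j|$. Hence $\partial_\zeta Y^{(1)}(0)=\alpha\varrho Y^{(1)}$ with a bounded variable $\varrho$, and
\[
\E[\tilde Ze^{-\tau\tilde u}]=\E[\varrho]\;\alpha y\tau^{\alpha-1}e^{-y\tau^\alpha}+o(1).
\]
Integrate against $\tau^{s-1}d\tau/\Gamma(s)$ for $s=1$ and $s=\alpha$. Small and large $\tau$ are uniformly negligible, because $|\tilde Z|\le\re\tilde u$, both $\re\tilde u$ and its inverse are tight, and $|\tilde u|^{1-s}$ is uniformly integrable. This gives $\E[Z/u]=\E\varrho+o(1)$ and $\E[\tilde Z\tilde u^{-\alpha}]=c_\alpha\omega^{1-\alpha}\E\varrho+o(1)$.
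\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:supp}]
The convolution of two Lorentzians gives $\int\rho_1\rho_1'\,d\epsilon_1=\pi\re u^{-1}$. For $\eta=\theta\Theta$ we have $\Theta\rho_1'\le1/\theta$, and $\int|p(\epsilon_1)-p(E)|\rho_1\,d\epsilon_1\to0$ in $L^1$. For finite $x$, Proposition~\ref{prop} therefore yields
\[
\Theta\,\E\rho_1\rho_1'\to\pi p(E)\int_0^\infty e^{-2\theta\tau-y\tau^\alpha}d\tau .
\]
The denominator of $Q$ is the case $\delta=0$. As $\theta\downarrow0$, $y$ stays bounded and at least $\omega^\alpha$, so it tends to the positive solution of $y=bx+\omega^{\mu-1}y^{1/\alpha-1}$. The integral tends to $\Gamma(1+1/\alpha)y^{-1/\alpha}$. Thus $Q=\omega y^{-1/\alpha}$, which gives \eqref{eq:Q}.

With $\delta=1-e^{-s}$, the operators $P_sf(H)=\E[f(H')\mid H]$ form a self-adjoint contraction semigroup on $L^2$. So $\E\rho_1\rho_1'=\E[\rho_1P_s\rho_1]$ is nonincreasing in $\delta$. Since $y\ge bx$, the case $x=\infty$ follows.
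\end{proof}

\section{Changing one matrix element}\label{sec:edge}

Take $H,H'$ as before, except at the entry $\{1,2\}$. Let $t,t'$ be two new independent hopping amplitudes. Put $t'$ at that entry of $H'$, and use a subscript $r$ when that entry of $H$ equals $r$. Then $r=t$ gives the law of $(H,H')$ conditioned on the entry being redrawn, and $r=t'$ gives the law conditioned on its being kept. Let $h^\circ$ be the row $h$ with its entry $2$ set to zero, and define
\[
g=G^{(1)}_{22},\qquad\kappa_1=(G^{(1)}h^\circ)_2,\qquad\kappa_2=(X^{(1)}h')_2 .
\]
These do not depend on $t$ or $\epsilon_1$, and
\begin{equation}\label{eq:r}
w_r=w_0+2r\kappa_1+r^2g,\qquad Z_r=Z_0+r\kappa_2,\qquad \eta\|\chi_r-\chi_0\|^2=r^2\im g .
\end{equation}
The term $r^2g$ is the second-order shift of Sec.~\ref{sec:results}. Its effect will be measured by $\mathcal M$ and that of the first-order terms by $\mathcal E$, on the scale $\Lambda$:
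\[
\mathcal M=\min(t^2|g|,|u_0|),\qquad \mathcal E=\varphi(|t\kappa_1|,S_0)+\varphi(|t\kappa_2|,S'),\qquad\Lambda=\ell^\mu\Theta^{1-\alpha}=\Theta^\alpha/N .
\]
For $K>1$ and a sequence $\varepsilon_N\to0$, let $\mathcal G_0$ be the event
\[
|g|\le K,\qquad S_0\ge\Theta/K,\qquad|u_0|\le K\Theta,\qquad \im g+|w_0-E|+\frac{|t'|+|\kappa_1|+|\kappa_2|}{\sqrt\Theta}\le\varepsilon_N ,
\]
and let $\mathcal G=\mathcal G_0\cap\{\Theta/K\le t^2\le K\Theta\}$. The following lemma is proved in App.~\ref{app:edge}.

\begin{lemma}\label{lem:edge}
Let $1/N\le\eta\le\Theta$ and $0\le\delta\le\delta_2$.

(a) $\E\mathcal E\le C\Lambda(N\eta)^{-\alpha}+o(\Lambda)$, and $\E(|\kappa_1|+|\kappa_2|)\le C\sqrt{\Theta/(N\eta)}+o(\sqrt\Theta)$.

(b) The variables $|g|^\alpha|\tilde u|^{1-\alpha}$ are uniformly integrable, and remain so if $u$ is replaced by $u_{t'}$ or $u_0$. In particular $\E\mathcal M\le C\Lambda$.

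(c) If $N\eta\to\infty$, then $u_{t'}-u_0$ and $Z_{t'}-Z_0$ are $o_P(\Theta)$, and $\varepsilon_N$ can be chosen so that
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\Big(\Prob(\mathcal G_0^c)+\Lambda^{-1}\E[\mathcal M;\mathcal G^c]\Big)=0 .
\]
\end{lemma}

\begin{lemma}\label{lem:HS}
Under the same assumptions, let $\mathcal H=\{|\epsilon_1-E|\le|\epsilon_2-E|\}$. There is a variable $\mathcal E'\ge0$ with $\E\mathcal E'=o(\Lambda)$ such that
\[
\eta^2\,\E_1\big[\|G_t-G_0\|^2;\mathcal H\big]\le C(\mathcal M+\mathcal E+\mathcal E').
\]
\end{lemma}

\begin{proof}
By \eqref{eq:schur}, $G_t-G_0$ is the difference of two rank-one terms. Put $U=S_t+S_0$, $R=\re(w_t-w_0)$ and $T=\eta\bar\chi_0^T\chi_t$. The number $T$ is real, $2|T|\le U$, and $U-2T=t^2\im g$. By residues,
\[
\int\eta^2\|G_t-G_0\|^2d\epsilon_1=\pi U\,\frac{U^2-4T^2+R^2}{U^2+R^2}\le2\pi t^2\im g+\pi\min(U,R^2/U).
\]
Here $S_0\le U\le3S_0+2t^2\im g$ and $|R|\le2|t\kappa_1|+t^2|g|$. As $S_0\le|u_0|$, the integral is at most $C(t^2\im g+\mathcal M+\mathcal E)$. On the other hand $\eta\|G_t-G_0\|\le2$, and given $\epsilon_2$ the event $\mathcal H$ has probability at most $Cd$, where $d=\min(1,|\epsilon_2-E|)$. So the inequality holds with $\mathcal E'=\min(t^2\im g,d)$.

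By \eqref{eq:tail}, $\E\mathcal E'\le C\ell^\mu\E[d^{1-\alpha}(\im g)^\alpha]$. Write $g=1/(\epsilon_2-\hat w)$ by the Schur formula in the minor, and substitute $\epsilon_2=\re\hat w+r\im\hat w$. The average over $\epsilon_2$ is at most $C(\im\hat w)^{1-\alpha}\int d^{1-\alpha}(1+r^2)^{-\alpha}dr$. The last integral is bounded and is $o_P(1)$, since $\hat w\to E$. Lemma~\ref{lem:upper}(a) gives $\E\mathcal E'=o(\Lambda)$.
\end{proof}

By the symmetry between sites $1$ and $2$, these two lemmas with $\delta=0$ give $\eta^2\E\|G_t-G_0\|^2\le C\Lambda$. We now use the Efron-Stein inequality~\cite{ES}: the variance of a function of independent variables is at most the sum of its expected variances in each variable separately. Applied to the redrawn entries, it gives, for every $\delta$ and $1/N\le\eta\le\Theta$,
\begin{equation}\label{eq:stab}
\frac\eta N\,\E\|G-G'\|^2\le C\delta N\eta\,\E\|G_t-G_0\|^2\le C\,\frac{\delta\Theta^\alpha}{\eta}.
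\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:vec} for $\delta/\delta_1\to0$]
Take $\eta=1/N$ and draw $(n,m)$ as in Theorem~\ref{th:line}. The left side of \eqref{eq:stab} tends to zero and is at most $4\E\rho_1$. Its integral over $E$ is
\[
2\pi\,\E\frac{(E'_m-E_n)^2}{(E'_m-E_n)^2+4\eta^2}.
\]
Thus $N(E'_m-E_n)\to0$ in probability. Minami's estimate~\cite{minami} states that, for any fixed hopping matrix, the number $\mathcal N$ of eigenvalues in an interval $I$ obeys $\E\,\mathcal N(\mathcal N-1)\le(\pi\|p\|_\infty N|I|)^2$. The index $m$ is uniform and $E'_m$ is tight. So the probability that $E'_m$ has a neighbor within $\varepsilon/N$ vanishes as $N\to\infty$ and then $\varepsilon\to0$. Consequently, with probability tending to one, $m$ is the index $m(n)$ of the eigenvalue of $H'$ closest to $E_n$. This says that $N^{-1}\E\sum_nO_{n,m(n)}\to1$, and Jensen's inequality gives $\mathcal F\to1$.
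\end{proof}

\section{The line shape}\label{sec:line}

\begin{proof}[Proof of Theorem~\ref{th:line}]
Let $2\eta/(\delta\Theta^\alpha)\to c\in(0,\infty)$, so that $N\eta\to\infty$ and $\eta/\Theta\to0$. We claim that
\begin{equation}\label{eq:X}
\E X_{11}\to\pi p(E)\,\frac c{c+\Omega(E)} .
\end{equation}

\emph{Step 1: an exact identity.} Take the trace of $G-\bar G'=\bar G'(H'-H+2i\eta)G$. Exchanging the replicas preserves their law and turns $X$ into its adjoint. This gives
\begin{equation}\label{eq:ward}
\E\rho_1-\E X_{11}=-\frac{(N-1)\delta}{\eta}\,\im\E\big[t\,(X_t)_{21}\big].
\end{equation}
By \eqref{eq:schur}, $(X_t)_{21}=-\bar G'_{11}\kappa_2-(\kappa_1+tg)(X_t)_{11}$. The first term does not depend on $t$, and $\E t=0$. Averaging the second over $\epsilon_1$ by \eqref{eq:E1}, we get
\[
-\E\big[t\,(X_t)_{21}\big]=\E\big[(t\kappa_1+t^2g)\lambda\big],\qquad\lambda=\Pi(w_t)Z_t/u_t,\qquad|\lambda|\le C .
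\]

\emph{Step 2: the first-order term is negligible.} Put
\[
\lambda^\circ=\Pi(w_0+t^2g)\,\frac{Z_0}{u_0-it^2g},\qquad a=|t\kappa_1|+|t\kappa_2| .
\]
Note that $\re(u_0-it^2g)\ge S_0+S'$. Using \eqref{eq:r}, and the Schwarz lemma for the bounded function $\mathfrak s$, we find
\[
|\lambda-\lambda^\circ|\le C\min\Big(1,\ \frac{|t\kappa_1|}{S_0}+\frac a{S_0+S'}\Big).
\]
Since $\lambda^\circ$ is even in $t$ and $\varphi$ is subadditive, $|\E[t\kappa_1\lambda]|\le C\E\mathcal E=o(\Lambda)$.

\emph{Step 3: the second-order term.} From $t^2|g|\le|u_t|+|u_0|+2a$ and $|Z_t|\le|u_0|+a$ we obtain
\[
|t^2g\lambda|\le C\min(t^2|g|,|u_0|+a)\le C(\mathcal M+\mathcal E).
\]
In the same way $|t^2gZ_0/(u_0-it^2g)|\le\mathcal M$. On $\mathcal G$ we have $\lambda=2\pi p(E)Z_0/(u_0-it^2g)+o(1)$ uniformly. By Lemma~\ref{lem:edge}, we may make this replacement everywhere in $\E[t^2g\lambda]$, at a cost $o(\Lambda)$. Now integrate over $t$. On $\mathcal G_0$ use \eqref{eq:vague} with $\ell^2/\Theta$ as the small parameter, and off $\mathcal G_0$ use Lemma~\ref{lem:edge}(b,c). Since
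\[
\alpha\int_0^\infty\frac{g\,r^{-\alpha}\,dr}{\tilde u-irg}=\frac{i\pi\alpha}{\sin\pi\alpha}\,(-ig)^\alpha\tilde u^{-\alpha},
\]
the result is
\[
-\Lambda^{-1}\E\big[t\,(X_t)_{21}\big]=2\pi p(E)\,\frac{i\pi\alpha}{\sin\pi\alpha}\,\E\big[(-ig)^\alpha\tilde Z_0\tilde u_0^{-\alpha}\big]+o(1).
\]
By Lemma~\ref{lem:edge}(b,c) we may change the subscript $0$ to $t'$. We may then drop it, since it amounts to conditioning on an event of probability $1-\delta\to1$. The sites $2,\dots,N$ are now exchangeable, so by \eqref{eq:J} the last expectation is $\mathcal J\,\E[\tilde Z\tilde u^{-\alpha}]+o(1)$. The factor $\E[\tilde Z\tilde u^{-\alpha}]$ is real, by exchange of the replicas. Use \eqref{eq:fact} and $\E X_{11}=2\pi p(E)\E[Z/u]+o(1)$. Then \eqref{eq:ward} becomes
\[
\pi p(E)-\E X_{11}=\frac{\Omega(E)}c\,\E X_{11}+o(1),
\]
which is \eqref{eq:X}.

\emph{Step 4: inversion.} Let $\Delta=(E'_m-E_n)/(\delta\Theta^\alpha)$, and let $\phi$ be bounded and uniformly continuous. Since $|\E X_{11}|\le\E\rho_1$, we may integrate \eqref{eq:X} against $\phi$. The spectral decomposition of $\tr X$ gives
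\[
\E\Big[\phi(E_n)\frac{c^2}{c^2+\Delta^2}\Big]\to\int\phi(E)\,p(E)\,\frac c{c+\Omega(E)}\,dE\qquad\text{for all }c>0 .
\]
Letting $c\to\infty$ shows that $\Delta$ is tight. Since $\E[c^2/(c^2+\Omega^2\mathcal C^2)]=c/(c+\Omega)$, uniqueness of Stieltjes transforms identifies the limit of $(E_n,\Delta^2)$. Exchanging the replicas shows that every limit law is even in $\Delta$.
\end{proof}

\section{Loss of the individual eigenvectors}\label{sec:loss}

Theorem~\ref{th:line} does not yet imply $\mathcal F\to0$, because each eigenvector could survive while its eigenvalue makes a Cauchy jump. To exclude this, we show that the line shape of a single eigenvector is self-averaging.

\begin{proof}[Proof of Theorem~\ref{th:vec} for $\delta/\delta_1\to\infty$]
\emph{Step 1: a plateau.} Regard complex $N\times N$ matrices as a Hilbert space. Let $\mathbb D=\mathbb D(H)$ be the orthogonal projection onto the span of the $\psi_n\psi_n^T$. For operators on this space that depend on $H$, put $\langle\!\langle\mathbb A,\mathbb B\rangle\!\rangle=N^{-1}\E\tr\mathbb A^*\mathbb B$. With $\delta=1-e^{-s}$ we have
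\[
\mathcal F(s)=\langle\!\langle\mathbb D,P_s\mathbb D\rangle\!\rangle .
\]
So $\mathcal F$ is nonincreasing, and we may assume $\delta_1\ll s\ll\delta_2$. Cut $[\sqrt{s\delta_1},s]$ geometrically into $\lfloor\log^{1/2}(s/\delta_1)\rfloor$ pieces. One of them, $[s_-,s_+]$, satisfies
\[
s_-/s_+\to0,\qquad\mathcal F(s_-)-\mathcal F(s_+)\to0 .
\]
By the spectral theorem, the last difference bounds the squared norm of $(P_{s_-}-P_{s_+})\mathbb D$. It suffices to prove $\mathcal F(s_+)\to0$. Fix $\theta>0$ and take $\eta=\theta s_+\Theta^\alpha$.

\emph{Step 2: the vector $Ge_1$ is spread over many eigenvectors of $H'$.} For a vector $q$ let
\[
I(q)=\|q\|^{-2}\sum_m|\langle\psi'_m,q\rangle|^4=\|q\|^{-2}\|\mathbb D'(qq^T)\|^2 .
\]
Then $I(q)\le\|q\|^2$, and $\sqrt I$ is $3$-Lipschitz. For replicas at distance $s$ put $\mathfrak a(s)=\pi^{-1}\int\E[\eta I(Ge_1)]\,dE$. We claim that $\mathfrak a(s_+)\to0$.

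With $q_j=Ge_j$, we have $\mathfrak a(s)=\langle\!\langle P_s\mathbb D,\mathbb B\rangle\!\rangle$, where
\[
\mathbb B=\frac\eta\pi\int dE\sum_j\|q_j\|^{-2}\,|q_jq_j^T\rangle\langle q_jq_j^T| .
\]
The identity $(\eta/\pi)\int G\bar G\,dE=1$ gives $\tr\mathbb B=N$. It also gives, for every matrix $W$,
\[
\langle W,\mathbb BW\rangle\le\frac\eta\pi\int\|W\bar G\|^2dE=\|W\|^2 .
\]
Thus $0\le\mathbb B\le1$ and $\langle\!\langle\mathbb B,\mathbb B\rangle\!\rangle\le1$, and Step 1 yields $\mathfrak a(s_+)-\mathfrak a(s_-)\to0$. Since $s_-\Theta^\alpha/\eta\to0$, Eq.~\eqref{eq:stab} allows us to replace $G$ by $G'$ in $\mathfrak a(s_-)$. Hence $\mathfrak a(s_-)-\mathfrak a(0)\to0$.

At $s=0$ we have $\eta I(Ge_1)=\sum_n\nu_n^2/\rho_1$, where $\nu_n=\eta\psi_n(1)^2/|E_n-z|^2$ and $\sum_n\nu_n=\rho_1$. Let $\eta_0=\sqrt{\eta/N}$, and call $n$ heavy if $\psi_n(1)^2>2K\eta_0/\Theta$. The other indices contribute at most
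\[
\min\Big(\rho_1,\frac{2K\eta_0}{\eta\Theta}\Big)\le\rho_1^\alpha\Big(\frac{2K\eta_0}{\eta\Theta}\Big)^{1-\alpha},
\]
whose mean tends to zero by Lemma~\ref{lem:upper}(a). If $n$ is heavy, then $1/S\ge\rho_1>K/\Theta$ at all points $E+i\eta_0$ with $|E-E_n|\le\eta_0$. So the heavy indices contribute to $\mathfrak a(0)$ at most
\[
\E\sum_{n\ \rm heavy}\psi_n(1)^2\le\frac2\pi\int\E[\rho_1;S<\Theta/K]\Big|_{z=E+i\eta_0}dE .
\]
By \eqref{eq:E1} and Lemma~\ref{lem:lower}, this vanishes as $N\to\infty$ and then $K\to\infty$. The claim follows. Every subsequence therefore has a further one along which
\begin{equation}\label{eq:I}
\E[\eta I(Ge_1)]\to0\quad\text{for almost every }E
\end{equation}
at distance $s_+$. We work along such a subsequence.

\emph{Step 3: reduction to one matrix element.} By residues,
\[
\frac\eta\pi\int|\langle\psi_m',G\psi_m'\rangle|^2dE=\sum_{n,k}O_{nm}O_{km}\frac{4\eta^2}{4\eta^2+(E_n-E_k)^2}\ge\sum_nO_{nm}^2 .
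\]
Therefore
\begin{equation}\label{eq:Fbound}
\mathcal F(s_+)\le\frac1\pi\int\frac\eta N\,\E\|\mathbb D'G\|^2\,dE ,
\end{equation}
and the integrand is at most $\E\rho_1$. Given $H'$, split $\mathbb D'G$ into its mean and its fluctuation. The mean contributes at most $(\eta/N)\E\|P_{s_+}G\|^2$. This is $\E X_{11}$ at distance $2s_+$, which tends to $\pi p\,\theta/(\theta+\Omega)$ by \eqref{eq:X}.

Given $H'$, the entries of $H$ are independent, and each is redrawn with probability at most $s_+$. From now on write $t'=H_{12}$, so that $G=G_{t'}$, and let $t$ be a new amplitude. By Efron-Stein, the fluctuation contributes at most
\[
s_+N\eta\,\E\|\mathbb D'(G_t-G_{t'})\|^2=\frac{\eta^2}{\theta\Lambda}\,\E\|\mathbb D'(G_t-G_{t'})\|^2 .
\]

\emph{Step 4: the fluctuation vanishes.} It is enough to show that $\eta^2\E\|\mathbb D'(G_\tau-G_0)\|^2=o(\Lambda)$ for $\tau=t$ and for $\tau=t'$. By symmetry we restrict to $\mathcal H$. Apply Sec.~\ref{sec:edge} to the single matrix $H$, that is with $\delta=0$, with $\tau$ in the role of $t$ and the other amplitude in the role of $t'$. The event $\mathcal G$ does not involve $\epsilon_1$, and $\mathbb D'$ is a contraction. By Lemmas~\ref{lem:edge} and~\ref{lem:HS}, the contribution of $\mathcal G^c$ is an arbitrarily small multiple of $\Lambda$ when $K$ is large.

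On $\mathcal G$, Eq.~\eqref{eq:r} shows that for $r\in\{0,t,t'\}$ the vectors $\chi_r$ agree up to a relative error $o(1)$. Also $S_r\asymp\Theta$ and $|w_r-w_0|=O(\Theta)$, so the three numbers $|\epsilon_1-w_r|$ are comparable, with constants depending on $K$. Bounding the two rank-one terms of $G_\tau-G_0$ separately gives
\[
\eta^2\|\mathbb D'(G_\tau-G_0)\|^2\,\mathbf 1_{\mathcal G}\le C_K\Theta\,\big[\eta I(Ge_1)+o(1)\rho_1\big]\,\mathbf 1\{\tau^2\ge\Theta/K\}.
\]
The event on the right has probability $\pi_K\asymp\Lambda/\Theta$. The term with $\rho_1$ contributes $o(\Lambda)$, because $\E_1\rho_1\le C$. If $\tau=t$, the event is independent of $I(Ge_1)$, and \eqref{eq:I} concludes. If $\tau=t'$, exchangeability lets us replace its indicator by the fraction $f$ of entries of $h$ with $h_j^2\ge\Theta/K$. Since $\eta I(Ge_1)\le\rho_1$,
\[
\E[f\,\eta I(Ge_1)]\le2\pi_K\,\E[\eta I(Ge_1)]+C\,\E[f;f>2\pi_K]=o(\pi_K).
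\]
In the last step we used that $(N-1)f$ is binomial with mean $\asymp\Theta^{\alpha-1}\to\infty$.

Thus \eqref{eq:Fbound} gives $\limsup\mathcal F(s_+)\le\int p(E)\,\theta/(\theta+\Omega(E))\,dE$. Letting $\theta\to0$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $1<\mu<2$ and $1<\gamma<\mu$, under the assumptions of Sec.~\ref{sec:model}, the NEE states of the L-RP ensemble forget the hopping matrix in two stages. Typical eigenvectors are lost at $\delta_1=N^{-1}E_{\rm Th}^{-\mu/2}$, and the LDoS is renewed at $\delta_2=E_{\rm Th}^{1-\mu/2}$. Both effects come from elements of size $\sqrt{E_{\rm Th}}$ that connect a support set to non-resonant sites. They act through the real part of the self-energy, which does not affect the width of a mini-band but decides which sites belong to it.

Our results on eigenvectors concern all but a vanishing fraction of the spectrum. We have not computed $\mathcal F$ in the window $\delta\asymp\delta_1$, nor treated discontinuous on-site densities. It would also be interesting to know whether support sets are similarly fragile in many-body systems with broadly distributed effective couplings.

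\appendix

\section{Upper bounds on the self-energy}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
(a) Put $\sigma=\eta+\Theta$ and $m=\max_{n\le N}\E(S/\sigma)^\beta$. This is finite, because $S\le\eta+\|h\|^2/\eta$. Averaging $S$ over the signs of the $h_j$ leaves $\eta+\sum h_j^2\rho_j^{(1)}$. Jensen's inequality, \eqref{eq:sum}, \eqref{eq:v} and $N\ell^\mu\le\sigma^{\mu-1}$ give
\[
m\le1+Cm^{(1-\alpha)/\alpha}.
\]
The exponent is less than one, so $m\le C$. The bounds on $\rho_1$ follow from \eqref{eq:v}.

(b) Write ${\rm Off}(W)=\sum_{j\ne k}h_jh'_kW_{jk}$; the case $h'=h$ is included. Let $y\ge1/N$ and $\sigma=y+\Theta$. Suppose that $W$ and numbers $\varpi_j\ge0$ are independent of $(h,h')$ and satisfy
\[
|W_{jk}|^2\le\varpi_j\varpi_k,\qquad\E\varpi_j^s\le C\sigma^{1-s}\quad(s=\alpha,\beta),\qquad\E\|W\|^2\le CN/y .
\]
We first show that, for some $c>0$,
\begin{equation}\label{eq:off}
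\E|{\rm Off}(W)|^\beta\le C\sigma^\beta(Ny)^{-c}.
\end{equation}
The variables $r_j=\max(|h_j|,|h'_j|)$ obey the same tail bound as the hopping amplitudes. The average of $|{\rm Off}(W)|^2$ over independent sign changes of the pairs $(h_j,h'_j)$ is at most $2\sum_{j\ne k}r_j^2r_k^2|W_{jk}|^2$. Let $K=(Ny)^{1/4}$. Since $\E[r_j^2;r_j\le K\sigma]\le CK\sigma/N$, the terms with $r_j,r_k\le K\sigma$ have total mean at most $CK^2\sigma^2/(Ny)$. The others sum to at most $4UU_>$, where $U=\sum r_j^2\varpi_j$ and $U_>$ is the part of $U$ with $r_j>K\sigma$. By \eqref{eq:sum}, $\E U^\beta\le C\sigma^\beta$. By subadditivity,
\[
\E U_>^\beta\le CN\ell^\mu(K\sigma)^{2\beta-\mu}\sigma^{1-\beta}\le CK^{2\beta-\mu}\sigma^\beta .
\]
Jensen and Cauchy-Schwarz now give \eqref{eq:off}.

By the Ward identity and (a), Eq.~\eqref{eq:off} applies to $W=X^{(1)}$ with $y=\eta$ and $\varpi_j=\rho_j^{(1)}+\rho_j'^{(1)}$. Writing $G(y)=G^{(1)}(E+iy)$, it also applies to
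\[
W=G(y)-G(2y)=-iy\,G(y)G(2y),\qquad\varpi_j=\im G_{jj}(y)+\im G_{jj}(2y).
\]
Sum over the heights $y=2^k\eta$ below the first one, $y_*$, that exceeds $\Theta M^{c/2}$. Since $M\ge N\eta$, we get
\[
\E\big|{\rm Off}\big(G(\eta)-G(y_*)\big)\big|^\beta\le C\Theta^\beta(N\eta)^{-c/2}.
\]

At height $y_*$ we use fractional moments, in the spirit of Ref.~\cite{AM}. Let $1<s<\mu$ and $a=\max_{n\le N}\E|G_{12}|^s$. From $G_{12}=-G_{11}\sum_jh_jG^{(1)}_{j2}$, averaging over $\epsilon_1$ and over the signs gives
\[
a\le q\,\big(a+y_*^{1-s}/N\big),\qquad q=CN\ell^sy_*^{1-s}\le CM^{1-s/\mu-c(s-1)/2}.
\]
For $s$ close enough to $\mu$ we have $q\to0$, so $a\le2qy_*^{1-s}/N$. Averaging over the signs again,
\[
\E|{\rm Off}(G(y_*))|^s\le C\ell^{2s}N^2a\le C\ell^s .
\]
Since $\ell=\Theta M^{-1/\mu}$, the first claim of (b) follows. By \eqref{eq:sum}, the diagonal part of $w-z$ has moment of order $\beta$ at most $C(N\ell^\mu)^{\beta/\alpha}\to0$. Thus $w\to E$.

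(c) The $j$th diagonal term of $u$ equals $h_j^2v_j^{(1)}$ if the entry is kept. If it is redrawn, its modulus is at most $h_j^2|G^{(1)}_{jj}|+h_j'^2|G'^{(1)}_{jj}|$. Apply \eqref{eq:sum} to these sums separately, and use \eqref{eq:v}, part (b) and $\delta N\ell^\mu\le C\Theta^\alpha$. The finite number $m=\max_{n\le N}\E|\tilde u|^\beta$ then satisfies $m\le C+Cm^{(1-\alpha)/\alpha}$, so it is bounded.
\end{proof}

\section{Lower bound on the level widths}\label{app:lower}

The proof below is a rigorous form of the extreme value argument of Ref.~\cite{BT}. We use Kleitman's theorem~\cite{kleitman}: if at least $k$ vectors of a finite family in a Euclidean space have norm at least $r$, then their sum with independent uniform signs lies in a given open ball of radius $r$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The function $F(\sigma)=N^{-1}\sum_j\min(\rho_j,1/\sigma)$ is continuous and nonincreasing. By \eqref{eq:rank}, $|F-F^{(1)}|\le1/(N\eta)$. Fix $c,\theta>0$ and define, with $\sup\emptyset=0$,
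\[
\sigma_*=\sup\{0<\sigma\le\theta\Theta:F(\sigma)\ge2c\},\qquad\sigma_1=\sup\{0<\sigma\le\theta\Theta:F^{(1)}(\sigma)\ge c\}.
\]
For large $N$ we have $\sigma_*\le\sigma_1$. Let $S_j$ be the analogue of $S$ at site $j$, so that $\rho_j\le1/S_j$. The sites with $\sigma_*<S_j<\theta\Theta$ contribute less than $2c$ to $N^{-1}\sum\rho_j$, as one sees by evaluating $F$ at the smallest of their widths. By exchangeability and \eqref{eq:E1},
\begin{equation}\label{eq:low}
\pi p(E)\,\Prob(S<\theta\Theta)+o(1)=\E[\rho_1;S<\theta\Theta]\le2c+\E[\rho_1;S\le\sigma_1]\le2c+C\,\Prob(S\le\sigma_1).
\end{equation}

Condition on the minor. Since $S\ge\eta$, we may assume $\sigma_1\ge\eta$. We have $S-\eta=\|\sum_jh_jq_j\|^2$, where $q_j=(\im G^{(1)})^{1/2}e_j$ and $\|q_j\|^2=\rho_j^{(1)}$. The number of indices with $h_j^2\rho_j^{(1)}\ge\sigma_1$ is a sum of independent indicators. Up to a positive constant, its mean is at least
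\[
\sum_j\min\big(1,\ell^\mu(\rho_j^{(1)}/\sigma_1)^\alpha\big)\ge\min(1,\ell^\mu\sigma_1^{-\mu})\,N\sigma_1F^{(1)}(\sigma_1)\ge c\min(N\eta,\theta^{1-\mu}).
\]
By Chebyshev's inequality and Kleitman's theorem, $\Prob(S\le\sigma_1)\to0$ as $N\to\infty$ and then $\theta\to0$. Finally let $c\to0$ in \eqref{eq:low}.
\end{proof}

\section{Estimates for one matrix element}\label{app:edge}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
(a) The Ward identity gives $\|X^{(1)}h'\|^2\le S'/\eta$. The joint law of the minors and $h'$ is invariant under permutations of $2,\dots,N$. By \eqref{eq:tail}, an average over the label $2$, and Jensen's inequality,
\[
\E\varphi(|t\kappa_2|,S')\le C\ell^\mu\E\big[|\kappa_2|^\mu S'^{1-\mu}\big]\le C\ell^\mu(N\eta)^{-\alpha}\E S'^{1-\alpha}\le C\Lambda(N\eta)^{-\alpha}.
\]
Similarly $\E|\kappa_2|\le C\E\sqrt{S'/(N\eta)}\le C\sqrt{\Theta/(N\eta)}$. The same two bounds hold for the pair $(\hat\kappa,S_{t'})$, where $\hat\kappa=\kappa_1+t'g$ is the entry $2$ of $G^{(1)}h$ for a full row $h$.

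By \eqref{eq:r}, $S_{t'}\le2S_0+2t'^2|g|$. The Lipschitz property of $\varphi$ therefore gives
\[
\varphi(|t\kappa_1|,S_0)\le2\varphi(|t\kappa_1|,2S_0)\le2\varphi(|t\hat\kappa|,S_{t'})+2|tt'g|+4t'^2|g| .
\]
The left side does not depend on $t'$. Multiply by the indicator of $|t'|\le C\ell$, which has probability at least $1/2$, and take expectations. The last two terms give $O(\ell^2\log N)=o(\Lambda)$. Also $\E|\kappa_1-\hat\kappa|\le C\ell\log N=o(\sqrt\Theta)$.

(b) For $s<1$ and any matrix size $n\le N$, let $F=N^{-1}\sum_j(1+|G_{jj}|)^s$. By \eqref{eq:rank}, $|F-F^{(1)}|\le2$. Hence
\[
\E F^{k+1}\le\E\big[(1+|G_{11}|)^s(F^{(1)}+2)^k\big]\le C\,\E(F+4)^k ,
\]
and all moments of $F$ are bounded by induction. Choose $q>1$ with $s=q\alpha<1$ and $q(1-\alpha)<\beta$. An average over the label $2$, H\"older's inequality and Lemma~\ref{lem:upper}(c) give
\[
\E\big(|g|^\alpha|\tilde u|^{1-\alpha}\big)^q\le C\,\E\big[F^{(1)}|\tilde u|^{q(1-\alpha)}\big]\le C .
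\]
Conditioning on an event of probability $1-\delta$ gives the same bound for $u_{t'}$. Finally $|u_0-u_{t'}|\le2|t'\kappa_1|+t'^2|g|$, so
\[
\E\big[|g|^\alpha|u_0-u_{t'}|^{1-\alpha}\big]\le C(\E|g|)^\alpha(\ell\,\E|\kappa_1|)^{1-\alpha}+C\ell^{2-2\alpha}\E|g|\le C\ell^{1-\alpha}\log N=o(\Theta^{1-\alpha}).
\]
This proves the uniform integrability for $u_0$. The bound on $\E\mathcal M$ follows from \eqref{eq:tail}.

(c) By (a), $\kappa_1$ and $\kappa_2$ are $o_P(\sqrt\Theta)$, and so is $t'$. The variable $g$ is tight. So \eqref{eq:r} shows that $w_{t'}-w_0$ and $Z_{t'}-Z_0$ are $o_P(\Theta)$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} now show that $\im g$ and $w_0-E$ are $o_P(1)$, and that $\tilde u_0$ and $\Theta/S_0$ are tight. This proves the claim on $\Prob(\mathcal G_0^c)$ if $\varepsilon_N\to0$ slowly enough.

Put $V=|g|^\alpha|\tilde u_0|^{1-\alpha}$. Integrating over $t$, separately over $t^2<\Theta/K$ and $t^2>K\Theta$, gives
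\[
\Lambda^{-1}\E[\mathcal M;\mathcal G^c]\le C\,\E[V;\mathcal G_0^c]+C\,\E\min\big(V,\ K^{\alpha-1}|g|+K^{-\alpha}|\tilde u_0|\big).
\]
By (b), both terms vanish as $N\to\infty$ and then $K\to\infty$.
\end{proof}

\end{document}
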